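# On Barrier Paths That End at the Center of the Optimal Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central path of a linear optimization problem passes through the centers of the level sets and converges to the center of the optimal level set. Mut and Terlaky gave an example in which the volumetric path loses the second property. We prove that such a loss is the unavoidable price of improving on the logarithmic barrier. Fix the dimension $n\ge2$, and assign to each bounded system of $m$ linear inequalities a $\nu_m$-self-concordant barrier that does not depend on the objective. If both properties hold for some notion of center that depends only on the level set and its inactive inequalities, then $\limsup\nu_m/m\ge1$. The logarithmic barrier attains this bound. The bound follows from an inequality for the sequence $(\nu_m)$ which, for $n=2$, is also sufficient up to an absolute constant factor. Among barriers that are invariant under changes of variables and rescalings or permutations of the constraints, and continuous in the data (unbounded systems included), only increasing functions of the logarithmic barrier have both properties. In semidefinite optimization the paths of all congruence-invariant barriers of this kind converge, but for $n\ge3$ none has both properties.

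## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ with $n\ge2$. Suppose that $P=\{x:Ax\ge b\}$ is bounded and that $Ax>b$ has a solution. For $c\ne0$, consider

$$\text{(LP)}\qquad \min\ c^Tx\qquad\text{s.t.}\quad Ax\ge b .$$

A barrier function $F$ on $P$ defines the path

$$x(\mu)=\arg\min\{c^Tx+\mu F(x)\},\qquad \mu>0. \tag{1}$$

For the logarithmic barrier $\phi(x)=-\sum_i\ln(a_i^Tx-b_i)$ this is the central path. A single notion of center, the analytic center, describes both the path and its end point [19]:

- **(C1)** The path meets each level set that it crosses at the center of that level set.
- **(C2)** The path converges to the center of the optimal level set.

The weakness of $\phi$ is its self-concordance parameter $\nu=m$. Path following takes $O(\sqrt\nu\ln(1/\varepsilon))$ iterations [18], and for $\phi$ the factor $\sqrt m$ is essentially attained [8]. Suitably scaled, Vaidya's volumetric barrier $\ln\det\nabla^2\phi$ has $\nu=O(n\sqrt m)$, and its combination with $\phi$ has $\nu=O(\sqrt{mn})$ [1, 2, 18, 22]. The Lee–Sidford barrier has $\nu=O(n\ln^5m)$ [13], and has recently been extended to semidefinite optimization [20]. The universal, entropic and canonical barriers have $\nu\le n+1$ [5, 6, 9, 12, 14].

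Mut and Terlaky [16] proved (C1) for the volumetric path and disproved (C2) by a planar example. This leaves open whether a different barrier, or a different definition of the center, could combine both properties with a better parameter.

We show in Section 3 that this is impossible. For barriers that do not depend on the objective, and centers that depend only on a level set and its inactive inequalities, (C1) and (C2) force $\nu\ge(1-o(1))m$ along an infinite sequence of values of $m$. No formula, symmetry or continuity is assumed, and no redundant inequalities are used. In the plane we also prove a converse, which determines the achievable parameters up to a constant factor. In Section 4 we add invariance and continuity assumptions, under which the two properties characterize the central path.

To our knowledge, earlier results concern particular barriers or convergence alone. The semidefinite central path converges [10, 11], although without strict complementarity its limit may differ from the analytic center [11, 21]. Paths of general Legendre functions may fail to converge [4]. Our uniqueness theorem is similar in spirit to the axiomatic characterizations of selection rules by Lensberg [15] and Csiszár [7].

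## 2 Barrier rules and their paths

We treat linear and semidefinite constraints together. A *system of size $m$* on $\mathbb R^k$ is an injective affine map $S$ from $\mathbb R^k$ to the symmetric $m\times m$ matrices such that $S(x)\succ0$ for some $x$. In the linear case all these matrices are diagonal. Repeated, redundant and constant inequalities are allowed. We write
$$P_S=\{x:S(x)\succeq0\},\qquad \phi_S=-\ln\det S,$$
and call $S$ *bounded* if $P_S$ is bounded. The symbol $\oplus$ appends a diagonal block.

**Definition 2.1.**

1. *A barrier function for $S$ is a differentiable, strictly convex function on $\operatorname{int}P_S$ that tends to $\infty$ at every boundary point.*
2. *A barrier rule in dimension $n$ assigns a barrier function $F_S$ to every bounded system $S$ on $\mathbb R^n$.*

Let $x(\mu)$ be the path (1) of $F_S$, and let $x(\infty)$ be the minimizer of $F_S$. Let $\alpha^*$ be the optimal value and $\mathcal L_\alpha=\{x\in P_S:c^Tx=\alpha\}$.

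As in [16], the path consists of the minimizers of $F_S$ on the level sets $\mathcal L_\alpha$ with $\alpha^*<\alpha\le c^Tx(\infty)$. Indeed, such a minimizer $\hat x$ satisfies $\nabla F_S(\hat x)=-\lambda c$. If $\hat x\ne x(\infty)$, then $\nabla F_S(\hat x)^T(x(\infty)-\hat x)<0$, so $\lambda>0$ and $\hat x=x(1/\lambda)$. The objective decreases to $\alpha^*$ as $\mu\downarrow0$. We may therefore parameterize the path by $\alpha$.

The *inactive part* $\bar S$ of $S$ on a level set is obtained by deleting the inequalities that vanish identically on that set. In the semidefinite case, $\bar S$ is the compression of $S$ to the range of $S(x)$, for $x$ in the relative interior of the level set. Wherever we use this, it amounts to deleting rows and columns that vanish on the level set.

**Definition 2.2.** *A barrier rule is consistent if a point $Z(\mathcal L,\bar S)$, called the center, can be assigned to each level set $\mathcal L$ with bounded inactive part $\bar S$ so that the following hold for all bounded $S$ and all $c\neq0$:*

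1. *Each $x(\mu)$ with $0<\mu\le\infty$ is the center of the level set containing it.*
2. *If the optimal level set has a bounded inactive part, then $x(\mu)$ converges to its center.*

The choice made in [16] is the minimizer of $F_{\bar S}$ on $\mathcal L$, which we call the *$F$-center*. Definition 2.2 allows any other choice.

**Example 2.3.** In the linear case, each property alone is compatible with $\nu=n$. The first holds for every rule if we use $F$-centers. The second holds for the entropic barrier if we use centroids. For that barrier, $x(\mu)$ is the mean of the density proportional to $e^{-c^Tx/\mu}$ on $P_S$. After the coordinates transversal to the optimal face are divided by $\mu$, dominated convergence shows that this distribution tends to the uniform distribution on the face.

Together, the two properties have a consequence that does not mention the center.

**Proposition 2.4.** *Let the rule be consistent, let $S$ be bounded, and let the hyperplane $c^Tx=\alpha$ meet $\operatorname{int}P_S$. Then the path of $S\oplus(c^Tx-\alpha)$ with objective $c$ converges to the minimizer of $F_S$ on this hyperplane.*

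*Proof.* The minimizer lies on the path of $S$ with objective $c$ or $-c$, so it equals $Z(\mathcal L_\alpha,S)$. In the enlarged system, $\mathcal L_\alpha$ is the optimal level set, and its inactive part is again $S$. □

We call this conclusion the *cut property*. It is the property that fails in the example of [16].

## 3 The parameter of a consistent rule

All systems in this section are linear. The lower bound also applies to semidefinite rules, by restriction to diagonal systems.

A $C^3$ barrier function $F$ is *$\nu$-self-concordant* if, at every point and in every direction $v$,
$$|D^3F[v,v,v]|\le2\,(D^2F[v,v])^{3/2},\qquad (DF[v])^2\le\nu\,D^2F[v,v].$$
A rule *has parameters $(\nu_m)$* if, for each bounded $S$ of size $m$, some positive multiple of $F_S$ is $\nu_m$-self-concordant. Taking multiples changes neither minimizers nor limits of paths.

We use the following standard facts; see [17, Sections 4.1–4.2] and [18, Section 5.1]. One has $\nu\ge1$. Restriction to an affine subspace and partial minimization over a bounded domain preserve $\nu$-self-concordance. The Dikin ellipsoid $\{x+v:D^2F(x)[v,v]<1\}$ lies in the domain. Finally, let $f$ be $\nu$-self-concordant on a bounded interval $(t_-,t_+)$, with $f'(0)=0$. Put $h=\sqrt{f''(0)}$ and $R=\nu+2\sqrt\nu$. Then

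$$\frac1h\le|t_\pm|\le\frac Rh,\qquad f'(t)(t_+-t)\le\nu, \tag{2}$$

$$\frac{h^2|t|}{1+h|t|}\le|f'(t)|\le\frac{h^2|t|}{1-h|t|}, \tag{3}$$

where the last inequality requires $h|t|<1$.

A point inside a segment divides it into two parts. Its *ratio* is the length of the longer part divided by that of the shorter. By (2), the minimizer of $F$ on any chord has ratio at most $R$.

A *corner chord* of a polygon joins relative interior points of two adjacent edges. Let $\Omega(F)$ be the supremum of the ratios of the minimizers of $F$ on corner chords. The next lemma shows that, however a path ends on an edge, some corner chord has a minimizer that is more eccentric by a definite amount.

**Lemma 3.1.** *Let $F$ be $\nu$-self-concordant on a polygon $P$, and put $N=(2+\sqrt\nu)^2$. Suppose that an edge is the optimal set of some objective, and that the path converges to a point of ratio $\omega$ inside this edge. Then*
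$$\Omega(F)\ \ge\ \omega\Big(1+\frac{\omega}{(1+\omega)N}\Big).$$

*Proof.* Choose affine coordinates $(y,u)$ in which the objective is $u$, the edge is $[0,1]\times\{0\}$, and the limit is $(d,0)$ with $d=1/(1+\omega)\le\frac12$. As $u\downarrow0$, the ends of the horizontal chord at height $u$ tend to $0$ and $1$. The minimizer of $F$ on this chord tends to $d$.

Suppose that the claim fails. Then there is $\eta>0$ with
$$\eta N<1-d,\qquad \omega':=(1+\eta)\omega>\Omega(F).$$
Put
$$a=\frac1{1+\omega'},\qquad \tau=\frac{d-a}{1-d}=\eta a,\qquad \theta=\frac1{2+\sqrt\nu},\qquad b=d+\theta(1-d).$$
Then $0<a<d<b<1$. Since $\eta R<1$, we also have $\tau\le a$ and $\tau R<d$. Write $g=-u\,\partial_uF$. We compare $g(a,u)$ with $g(b,u)$ for small $u$.

First, consider the chord from $(1,0)$ through $(a,u)$. It is a limit of corner chords, so its minimizer has ratio at most $\Omega(F)$. The point $(a,u)$ has ratio tending to $(1-a)/a=\omega'$, and the longer part ends at $(1,0)$. Hence $F$ decreases from $(a,u)$ towards $(1,0)$, that is,
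$$g(a,u)<-(1-a)\,\partial_yF(a,u). \tag{4}$$

Second, consider the chord from $(b-(1-b)/\omega',\,0)$ through $(b,u)$. It is a corner chord, because $b>a$. The point $(b,u)$ has ratio tending to $\omega'$, and the shorter part ends on the edge $u=0$. Hence $F$ decreases at $(b,u)$ in the direction $((1-b)/\omega',\,u)$, that is,
$$0<(1-b)\,\partial_yF(b,u)<\omega' g(b,u). \tag{5}$$

Third, apply (2) and (3) on the horizontal chord. There $h\le R/(1-d)+o(1)$. The distances from its minimizer to $a$ and $b$ tend to $\tau(1-d)$ and $\theta(1-d)$. Therefore
$$\frac{-\partial_yF(a,u)}{\partial_yF(b,u)}\le\frac{\tau(1/\theta+R)}{1-\tau R}+o(1). \tag{6}$$

We have the identities
$$\frac{1-a}{1-b}=\frac{1+\tau}{1-\theta},\qquad \frac{1/\theta+R}{1-\theta}=N,\qquad \tau\omega'=\eta(1-a).$$
Thus (4)–(6) give
$$\limsup_{u\downarrow0}\frac{g(a,u)}{g(b,u)}\le\frac{(1+\tau)(1-a)\,\eta N}{1-\tau R}\le\frac{\eta N}{1-d}<1 .$$
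So $g(a,u)\le\gamma\,g(b,u)$ for some $\gamma\in(0,1)$ and all small $u$. Integration against $du/u$ yields
$$F(a,u)\le\gamma F(b,u)+O(1).$$

On the other hand, $\partial_yF(b,u)$ is bounded above by (2). Convexity then gives $F(a,u)\ge F(b,u)-O(1)$. It follows that $F(b,u)$ stays bounded above as $u\downarrow0$, which is impossible for a barrier function. □

The cut property turns each corner chord into an edge, and its minimizer into the limit of a new path. The gains in Lemma 3.1 therefore accumulate.

**Theorem 3.2.** *Let a barrier rule in dimension $n\ge2$ have parameters $(\nu_m)$. Suppose that it is consistent, or merely that the cut property holds whenever the systems before and after the cut are both irredundant. Then, for every $m\ge2n$,*

$$\sum_{j=2n}^{m}\frac1{(2+\sqrt{\nu_j})^2+1}\ \le\ 1+\ln\big(\nu_m+2\sqrt{\nu_m}\big). \tag{7}$$

*In particular, as $m\to\infty$ with $n$ fixed,*
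$$\limsup\frac{\nu_m}{m}\ge1,\qquad \max_{j\le m}\nu_j\ge(1-o(1))\frac m{\ln m}.$$

*Proof.* Scale the barriers so that they are self-concordant. Let $B$ consist of the $2n-4$ inequalities $1\pm x_i\ge0$ for $3\le i\le n$. For a bounded irredundant system $T$ in the variables $x_1,x_2$, put
$$f_T(x_1,x_2)=\min_{x_3,\dots,x_n}F_{B\oplus T}(x).$$
If $B\oplus T$ has size $m$, then $f_T$ is $\nu_m$-self-concordant. Its paths, and its minimizers on chords, are projections of the corresponding paths and hyperplane minimizers of $F_{B\oplus T}$. Hence the functions $f_T$ inherit the assumed cut property.

For $m\ge2n-1$, let $\Omega_m$ be the supremum of $\Omega(f_T)$ over all such systems of total size $m$. By (2),
$$1\le\Omega_m\le\nu_m+2\sqrt{\nu_m}. \tag{8}$$

Take a system of total size $j-1$ and a corner chord whose minimizer has ratio $\omega$. Cutting off the corner along this chord gives an irredundant system of size $j$. By the cut property, its path to the new edge converges to the same minimizer. Lemma 3.1 gives $\Omega_j\ge(1+\eta)\omega$, where
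$$\eta=\frac{\omega}{(1+\omega)N_j},\qquad N_j=(2+\sqrt{\nu_j})^2 .$$

The function $G(t)=\ln t-1/t$ is increasing, and $\ln(1+\eta)\ge\eta/(1+\eta)$. Therefore
$$G(\Omega_j)-G(\omega)\ge\frac{\eta}{1+\eta}\Big(1+\frac1\omega\Big)=\frac1{N_j(1+\eta)}\ge\frac1{N_j+1}.$$
Take the supremum over $\omega$ and sum over $j$. Since $G(\Omega_{2n-1})\ge-1$, (8) yields (7).

If $\nu_m\le\lambda m$ for all large $m$, the left side of (7) is at least $(1/\lambda-o(1))\ln m$, and the right side is at most $(1+o(1))\ln m$. Hence $\lambda\ge1$. Finally, for $\nu=\max_{j\le m}\nu_j$, (7) implies that $\nu\to\infty$ and $m\le(1+o(1))\,\nu\ln\nu$. □

The logarithmic barrier is consistent and has $\nu_m=m$, so the constant $1$ in the bound on $\limsup\nu_m/m$ is best possible.

**Corollary 3.3.** *Fix $n\ge2$ and $\varepsilon>0$, and let a barrier rule have $\nu_m\le(1-\varepsilon)m$ for all large $m$. Then there is an irredundant problem (LP) whose optimal set is a facet and whose path does not converge to the $F$-center of that facet. No other definition of the center makes the rule consistent.*

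This applies to the volumetric, combined, Lee–Sidford, universal, entropic and canonical barriers.

We next show that, in the plane, (7) is the only obstruction. The *depth* of a point on a segment is the length of the shorter part divided by the length of the segment.

**Lemma 3.4.** *Let $0<d\le1/120$ and $\beta\ge1/d$. Mark a point of depth at least $d$ on each edge of a polygon $P$. Then $P$ has a $60\beta$-self-concordant barrier with the following properties:*

1. *The path to each edge converges to its marked point.*
2. *The minimizer on each chord has depth at least $d'=d(1-60/\beta)$.*

*Proof.* Put $k=\beta d$, so that $1\le k\le\beta/120$. Let $s_i=a_i^Tx-b_i$ be the slacks of the edges, in cyclic order. Up to an additive constant, the universal barrier of $P$ is
$$U(x)=\ln\sum_i\frac{|\det(a_i,a_{i+1})|}{s_i(x)s_{i+1}(x)}, \tag{9}$$
since the sum is twice the area of the polar of $P-x$. It is $2$-self-concordant [14]. We correct $kU$ slowly, in a thin strip along each edge.

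*The construction.* For each edge, choose affine coordinates $(y,u)$ in which $P\subset\{u\ge0\}$ and the edge is $[0,1]\times\{0\}$. Let $(z,0)$ be the marked point. Put
$$\lambda=k\Big(\frac1z-\frac1{1-z}\Big),\qquad W(t)=\int_0^t\arctan s\,ds,$$
$$\psi_\theta(y)=\theta\beta(y-z)^2+\theta\lambda(y-z)+W\big(\theta\beta(y-z)\big),\qquad 0\le\theta\le1 .$$
Here $|\lambda|\le\beta$ and $|W'''|\le2(W'')^{3/2}$. For $|y-z|\le1$ it follows that
$$|\psi_\theta'|\le5\theta\beta,\qquad (\psi_\theta')^2\le13\beta\,\psi_\theta'',\qquad |\psi_\theta'''|\le2(\psi_\theta'')^{3/2}. \tag{10}$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\ell=-\ln u$ and $\varepsilon>0$, define
$$\Psi=5k\int_0^\ell\chi(\varepsilon t-1)\,dt+\psi_{\chi(\varepsilon\ell-3)}(y),\qquad F=kU+\sum_{\text{edges}}\Psi .$$
Below, $o(1)$ refers to $\varepsilon\to0$ with all other data fixed, uniformly over points and chords. Each $\Psi$ vanishes for $u\ge e^{-1/\varepsilon}$. For small $\varepsilon$, at most two corrections are therefore present near any point, and (10) applies on their supports.

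*Self-concordance.* Fix a point $x$. For each edge, freeze the numbers
$$\kappa=5k\,\chi(\varepsilon\ell(x)-1),\qquad \theta=\chi(\varepsilon\ell(x)-3),$$
and put $\hat F=kU+\sum(\kappa\ell+\psi_\theta(y))$.

At $x$, all partial derivatives of orders $1$ to $3$ of $\Psi-\kappa\ell-\psi_\theta(y)$ with respect to $(\ell,y)$ are $O(\varepsilon)$. Write $\|v\|^2=D^2U(x)[v,v]$. The Dikin inclusion gives $|Du[v]|\le u\|v\|$ and $Dy[v]=O(\|v\|)$. Hence
$$|D^r(F-\hat F)(x)[v,\dots,v]|\le o(1)\,\|v\|^r,\qquad r=1,2,3. \tag{11}$$

Let $H=D^2\hat F(x)[v,v]$, so that $H\ge\|v\|^2$. Every summand $f$ of $\hat F$ satisfies $|D^3f[v,v,v]|\le2\sqrt H\,D^2f[v,v]$ at $x$. Thus $|D^3\hat F[v,v,v]|\le2H^{3/2}$. By (10) and the Cauchy–Schwarz inequality,
$$(D\hat F[v])^2\le\big(2k+2(5k+13\beta)\big)H\le27\beta H .$$
The corrections are bounded below, so $F$ tends to $\infty$ at the boundary. By (11), $2F$ is $60\beta$-self-concordant for small $\varepsilon$.

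*Part 1.* The slacks of the two neighbors of an edge can be normalized to $y+O(u)$ and $1-y+O(u)$. By (9), $ue^U$ then extends smoothly to the open edge, where it is proportional to $1/(y(1-y))$. For fixed small $\varepsilon$ and $y$ near $z$, we obtain
$$\lim_{u\downarrow0}\partial_yF(y,u)=k\Big(\frac1{1-y}-\frac1y\Big)+\psi_1'(y).$$
The right side is strictly increasing and vanishes at $z$. Hence the minimizers on the horizontal chords converge to $(z,0)$.

*Part 2.* Let $[p,p+v]$ be a chord and let $x=p+d'v$. By convexity, it suffices to prove that $DF(x)[v]<0$.

The function $f(t)=U(p+tv)$ satisfies $f''(t)\ge t^{-2}$, and its minimizer exceeds $1/6$ by (2). Thus $kDU(x)[v]\le k(6-1/d')\le6k-\beta$. For each edge, write $\Delta y=Dy[v]$ and $\Delta u=Du[v]$. Since $u\ge0$ on the chord,
$$-2\le\frac{\Delta u}{u(x)}\le\frac1{d'} .$$
In particular $DF(x)[v]=D\hat F(x)[v]+o(1)$. Each of the at most two nonzero terms $\kappa\ell$ contributes at most $10k$ to this derivative. Therefore
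$$DF(x)[v]\le-\beta+26k+\sum_{\text{edges}}\psi_\theta'(y(x))\,\Delta y+o(1). \tag{12}$$

If $\theta>0$ for an edge, then $\kappa=5k$ for that edge, and the whole chord lies within $o(1)$ of it. If this happens for two edges, then $v=o(1)$. So the sum in (12) is $o(1)$, and we are done, unless exactly one edge has $\theta>0$. For this edge we may assume $0\le\Delta y\le1+o(1)$, after replacing $y$ by $1-y$ if necessary.

If $p$ lies on this edge, its term $\kappa\ell$ contributes $-5k/d'\le-5\beta$ instead of $10k$. By (10) this cancels the sum in (12), up to $o(1)$.

Otherwise $p$ lies on a neighboring edge. If $y(p)=1+o(1)$, then $\Delta y=o(1)$ and we are done. If $y(p)=o(1)$, then $y(x)\le d'+o(1)$. We have $z-d'\ge60d/\beta$, and $\arctan t\ge t/2$ on $[0,1]$. Hence
$$\psi_\theta'(y(x))\le\theta\beta(1-30\theta d)+o(1)\le\beta-30k+o(1).$$
Now (12) gives $DF(x)[v]\le-4k+o(1)<0$. □

**Theorem 3.5.** *Let $n=2$, and let the numbers $\nu_m\ge1$, $m\ge3$, satisfy (7) for all $m\ge4$. Then there is a consistent barrier rule with parameters $(C\nu_m)$, where $C$ is an absolute constant. Its centers are the $F$-centers.*

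*Proof.* For $\nu\ge1$ we have $(2+\sqrt\nu)^2+1\le10\nu$ and $\nu+2\sqrt\nu\le3\nu$. So (7) implies $\sum_{j=3}^m1/\nu_j\le10\ln(10\nu_m)$. Put
$$\beta_m=1200\,\nu_m,\qquad d_2=\frac1{120},\qquad d_m=d_{m-1}\Big(1-\frac{60}{\beta_m}\Big).$$
Then
$$d_{m-1}\ge d_m\ge\frac1{120}\exp\Big(-\frac1{10}\sum_{j=3}^m\frac1{\nu_j}\Big)\ge\frac1{\beta_m}.$$

We define $F_S$ by induction on the size $m$, so that its minimizers on chords have depth at least $d_m$. If an edge of $P_S$ has a bounded inactive part $\bar S$, then it is a chord of $P_{\bar S}$, and $\bar S$ is smaller than $S$. Mark its $F$-center, which has depth at least $d_{m-1}$. On every other edge, mark the midpoint.

Now apply Lemma 3.4 with $d=d_{m-1}$ and $\beta=\beta_m$. Paths to edges have the required limits, and paths to vertices converge to those vertices. □

Both asymptotic statements of Theorem 3.2 thus have the right form in the plane. For large $M$, take $\nu_j=2M/\ln M$ for $j\le M$ and $\nu_j=j^2$ afterwards. This sequence satisfies (7), so the order $m/\ln m$ cannot be increased. The sequence with $\nu_j=\sqrt j$ at powers of $4$ and $\nu_j=j^2$ elsewhere also satisfies (7). Hence $\limsup$ cannot be replaced by $\liminf$.

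## 4 The limit of the path of a regular rule

The barriers of Theorem 3.5 are built for one system at a time. We now consider rules with the symmetries of the volumetric barrier, in both the linear and the semidefinite case. Self-concordance is not needed until Theorem 4.6.

**Definition 4.1.** *A barrier rule is regular if it is defined for all systems on $\mathbb R^n$, bounded or not, and satisfies the following:*

1. *$F_{Q^T(S\circ T)Q}-F_S\circ T$ is constant for every affine bijection $T$ and every invertible matrix $Q$. In the linear case, $Q$ is restricted to products of permutation matrices and positive diagonal matrices.*
2. *For each size, $F_S(x)$ is continuous in $(S,x)$ on the set where $S(x)\succ0$.*

The logarithmic, volumetric, combined and universal barriers are regular by their defining formulas. So is the canonical barrier of the cone over $P_S$, restricted to $P_S$. Its continuous dependence on the domain is proved in [3].

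We use the following stability property. Suppose that systems $S_t$ converge to a system $S_0$, and affine subspaces $\Lambda_t$ converge to $\Lambda_0$. Suppose also that $\Lambda_0\cap P_{S_0}$ is bounded and meets $\operatorname{int}P_{S_0}$. Then the minimizer of $F_{S_t}$ on $\Lambda_t$ converges to the minimizer $x_0$ of $F_{S_0}$ on $\Lambda_0$. Indeed, $F_{S_0}>F_{S_0}(x_0)$ on any small sphere in $\Lambda_0$ around $x_0$. This inequality persists under perturbation, and convexity keeps the perturbed minimizer inside the sphere.

The next proposition extends the convergence theorem for the semidefinite central path [10, 11]. It requires no algebraic structure of the barrier, and so it covers the canonical barrier.

**Proposition 4.2.** *For a regular rule, the path of every bounded system converges for every objective.*

*Proof.* Let $\xi(\mu)$ be the path of $\phi_S$, and put
$$B_\mu=\nabla^2\phi_S(\xi(\mu))^{-1/2},\qquad T_\mu h=\xi(\mu)+B_\mu h,\qquad Q_\mu=S(\xi(\mu))^{-1/2}.$$
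Then
$$S_\mu(h):=Q_\mu S(T_\mu h)Q_\mu=I+\mathcal A_\mu h,$$
where $\mathcal A_\mu$ is a linear isometry into the matrices with the Frobenius norm. Let $c_\mu$ be the unit vector in the direction of $B_\mu c$.

The maps $T_\mu$ are bounded because Dikin ellipsoids lie in $P_S$. Thus $T_\mu$, $\mathcal A_\mu$ and $c_\mu$ are bounded semialgebraic functions of $\mu$, and they have limits $T_0$, $\mathcal A_0$ and $c_0$ as $\mu\downarrow0$.

The matrix $\mathcal A_\mu h$ is traceless for $h\perp c_\mu$, and this persists in the limit. So the system $I+\mathcal A_0h$ has a bounded section by $c_0^\perp$. By stability, the minimizer $h_\mu$ of $F_{S_\mu}$ on $c_\mu^\perp$ converges to some $h_0$. By invariance, $T_\mu h_\mu$ is the minimizer of $F_S$ on the level set through $\xi(\mu)$. Hence the path of $F_S$ converges to $T_0h_0$. □

When the optimal set is created by independent linear cuts, the limit can be described directly. Let $\sigma$ be a bounded system on $\mathbb R^k$, where $1\le k<n$. Consider the system $\sigma(y)\oplus\operatorname{diag}(v)$ on $\mathbb R^k\times\mathbb R^{n-k}$, and minimize its barrier subject to $\sum_iv_i=1$. Let $z(\sigma)$ be the $y$-part of the minimizer. For a regular rule,
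$$z\big(Q^T(\sigma\circ T)Q\big)=T^{-1}z(\sigma). \tag{13}$$
The following lemma generalizes the limit computation in [16, Example 3.1].

**Lemma 4.3.** *Let the rule be regular. Let $S(y,w)$ be a bounded system on $\mathbb R^k\times\mathbb R^{n-k}$ that is strictly feasible at some point with $w=0$. Then the path of $S\oplus\operatorname{diag}(w)$ with objective $\sum_iw_i$ converges to $(z(S(\cdot,0)),\,0)$.*

*Proof.* Substitute $w=\varepsilon v$ and divide the added inequalities by $\varepsilon$. The level set $\sum w_i=\varepsilon$ becomes $\sum v_i=1$, and the system becomes $S(y,\varepsilon v)\oplus\operatorname{diag}(v)$. This converges to $S(y,0)\oplus\operatorname{diag}(v)$, and stability applies. □

**Theorem 4.4.** *Let a regular rule in dimension $n\ge2$ have the cut property. Then, for every bounded system $S$ of size $m>n$, the barrier $F_S$ is a strictly increasing function of $\phi_S$. In particular, its paths are the central paths, up to parameterization.*

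*In the linear case, a regular rule is consistent if and only if it has this form on all bounded systems.*

*Proof.* Let $\mathcal T$ be the space of traceless symmetric $m\times m$ matrices, diagonal in the linear case. Every nonzero subspace $\mathcal V\subset\mathcal T$ carries the bounded system $X\mapsto I+X$. If $\dim\mathcal V=n-1$, call $\mathcal V$ *centered* when the point $z$ of this system is $0$. If $\dim\mathcal W=n$, write $F_{\mathcal W}$ for the barrier of the system on $\mathcal W$. By invariance, neither notion depends on a choice of basis, apart from an additive constant in $F_{\mathcal W}$.

For a hyperplane $\mathcal V$ of $\mathcal W$, Lemma 4.3 and the cut property give
$$\mathcal V\text{ is centered}\iff 0\text{ minimizes }F_{\mathcal W}\text{ on }\mathcal V. \tag{14}$$
Call a subspace of $\mathcal T$ of dimension at least $n$ *flat* if all its $(n-1)$-dimensional subspaces are centered. We show that $\mathcal T$ is flat.

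*Step 1: a subspace $\mathcal D$ with two distinct flat hyperplanes is flat.* A generic $n$-dimensional $\mathcal W\subset\mathcal D$ meets these hyperplanes in two distinct centered subspaces, which span $\mathcal W$. By (14) and differentiability, $0$ minimizes $F_{\mathcal W}$. By stability this holds for every $n$-dimensional $\mathcal W\subset\mathcal D$. Then (14) shows that $\mathcal D$ is flat.

By induction, a linearly independent set of at least $n$ matrices spans a flat subspace whenever each of its $n$-element subsets does.

*Step 2: $\mathcal T$ is flat.* Let $D_i=e_ie_i^T-e_1e_1^T$ for $2\le i\le m$. In the linear case these matrices form a basis of $\mathcal T$. Any $n$ of them span the space $\mathcal W$ of traceless diagonal matrices supported on $n+1$ indices. The permutations of these indices must fix the minimizer of $F_{\mathcal W}$, so the minimizer is $0$. Thus $\mathcal W$ is flat, and Step 1 applies.

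In the semidefinite case, start with the matrices $O_{ij}=e_ie_j^T+e_je_i^T$ for $i<j$. There are at least $n$ of them. Conjugations by diagonal sign matrices preserve the span of any $n$ of them, and have only $0$ as a common fixed point in that span. As before, the span $\mathcal O$ of all the $O_{ij}$ is flat.

Conjugation by a rotation through $\pi/4$ in the $(1,i)$-plane maps $\mathcal O$ to a second flat hyperplane of $\mathcal O+\mathbb RD_i$. So $\mathcal O+\mathbb RD_i$ is flat. By Step 1 and induction on $|J|$, so is $\mathcal O+\operatorname{span}\{D_i:i\in J\}$ for every $J$. In particular $\mathcal T$ is flat.

*Step 3: identification of the barrier.* Let a hyperplane $\Lambda$ meet $\operatorname{int}P_S$, and let $\xi$ minimize $\phi_S$ on $\Lambda$. Move $\xi$ to the origin and apply the congruence by $S(\xi)^{-1/2}$. This turns $S|_\Lambda$ into the system carried by an $(n-1)$-dimensional subspace of $\mathcal T$. Hence $z(S|_\Lambda)=\xi$. By Lemma 4.3 and the cut property, $\xi$ also minimizes $F_S$ on $\Lambda$.

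Apply this to the tangent hyperplanes of a level surface of $\phi_S$. The surface is connected because $n\ge2$, so $F_S$ is constant on it. By strict convexity, $F_S$ is smaller inside the surface. Thus $F_S$ is a strictly increasing function of $\phi_S$.

In the linear case every bounded system has $m>n$. Necessity in the last assertion now follows from Proposition 2.4, and sufficiency from the classical properties of the central path [19]. □

**Corollary 4.5.** *In the semidefinite case with $n\ge3$, no regular rule is consistent.*

*Proof.* We use a variant of the examples in [11, 21]. Let $S$ consist of
$$\begin{bmatrix}x_1&x_2\\x_2&x_3\end{bmatrix}\succeq0,\qquad 1-x_1\ge0,\qquad 1\pm x_i\ge0\quad(2\le i\le n).$$
Let $S'=S\oplus(x_2)$, and minimize $x_3$. The two problems have the same optimal set, on which $x_2=x_3=0$, and the same bounded inactive part. A consistent rule must give them the same limit. By Theorem 4.4, both paths are central paths.

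Put $x_2=\sqrt{x_3}\,v$. On a level set, after dropping terms that do not involve $(x_1,v)$, the barrier $\phi_S$ converges as $x_3\downarrow0$ to
$$-\ln(x_1-v^2)-\ln(1-x_1).$$
Its minimizer has $x_1=1/2$. For $S'$ there is an additional term $-\ln v$, which gives $v^2=x_1/3$ and $x_1=3/5$. The two limits differ. □

Finally, we show that a polynomial saving in the parameter forces a large distance between the limit and the $F$-center. Consider the linear case of Lemma 4.3 with $k=1$ and $S$ of size $m$. The optimal set is a chord of $P_S$, which we identify with $[0,1]$. Call $t/(1-t)$ the *odds* of its point $t$. Let $\rho_m\in[1,\infty]$ be the least number such that, in all these problems, the odds of the limit and of the $F$-center differ by a factor of at most $\rho_m$.

**Theorem 4.6.** *Let a regular rule for linear systems in dimension $n\ge2$ have parameters $(\nu_m)$. For all integers $j\ge1$ and $m>n^j$,*
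$$\rho_m^{\,2j-1}\ge\frac{n^j}{\nu_m+2\sqrt{\nu_m}} .$$
*In particular, if $n$ is fixed and $\nu_m=O(m^{1-\varepsilon})$ with $0<\varepsilon\le1$, then $\liminf_{m\to\infty}\rho_m\ge n^{\varepsilon/2}$.*

*Proof.* Write $\rho=\rho_m$, and assume that it is finite. For $1\le a<m$, let $\sigma_a$ consist of $a$ copies of $t\ge0$, one copy of $1-t\ge0$, and $m-a-1$ copies of $1\ge0$. Let $r(a)$ be the odds of $z(\sigma_a)$. By (13) and symmetry, $r(1)=1$.

Let $p_0,\dots,p_n$ be barycentric coordinates on an $n$-simplex. For $na<m$, describe the simplex by one copy of $p_0\ge0$ and $a$ copies of each other $p_i\ge0$. Pad this system to size $m$ with copies of $1\ge0$. Let $p^*$ minimize its barrier, so that $p^*$ is the $F$-center of every chord through it.

On the chord along which only $p_0$ and $p_i$ vary, the system is equivalent to $\sigma_a$ in the sense of (13). On the chord through the vertex $p_0=1$, it is equivalent to $\sigma_{na}$. Lemma 4.3 therefore gives
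$$\frac{n\,r(a)}{\rho}\le\sum_{i=1}^n\frac{p_i^*}{p_0^*}\le\rho\,r(na). \tag{15}$$

By induction, $r(n^{j-1})\ge(n/\rho^2)^{j-1}$. By (2), the middle term of (15) is at most $\nu_m+2\sqrt{\nu_m}$. Taking $a=n^{j-1}$ proves the inequality. For the last assertion, take $j=\lfloor\log_n(m-1)\rfloor$ and let $m\to\infty$. □

The lower bound on $\liminf\rho_m$ is $n^{1/4}$ for the volumetric and combined barriers, and $\sqrt n$ for the universal and canonical barriers.

## 5 Conclusion

The failure that Mut and Terlaky found for the volumetric path is shared by every objective-independent barrier whose parameter is eventually at most $(1-\varepsilon)m$ in a fixed dimension. It cannot be repaired by any definition of the center that depends only on the level set and its inactive inequalities, without giving up (C1). In the plane, inequality (7) describes the parameters compatible with both properties up to a constant factor. For regular rules, the two properties single out the central path in linear optimization, and they are incompatible in semidefinite optimization with at least three variables.

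Theorem 3.2 bounds the barrier parameter, and hence the standard path-following guarantee. It does not bound the running time of every algorithm that uses the barrier. We do not know whether Theorem 3.5 extends to $n\ge3$, or whether the exponent $\varepsilon/2$ in Theorem 4.6 is best possible.
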